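# The price of separation in learning a mixture of linear classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, De and Vijayaraghavan showed that a mixture of a fixed number $k$ of linear classifiers over Gaussian marginals in $\mathbb R^n$, with weights bounded below, can be learned in time $(n/\Delta)^{O(k)}$. Here $\Delta$ is the separation between the classifiers. We determine the best exponent of $1/\Delta$, for fixed $k$ and allowing factors polynomial in $n$, under the assumption that continuous LWE is hard for polynomial time.

The exponent is $2k-2$ for worst-case weights and $2\lfloor k/2\rfloor$ for equal weights. More generally, it is $2\kappa(w)$ for every fixed weight vector $w$ that has a vanishing signed subset sum. The integer $\kappa(w)$ measures how often a closed walk with steps $\pm w_j$ can alternate between the two sides of the origin. The lower bound holds for the sample size of every polynomial-time learner, and the matching algorithm is unconditional. With unlimited time, exponent $1$ suffices for the sample size.

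**Keywords:** mixture models, linear classifier, continuous LWE, statistical–computational gaps

## 1. Introduction

A mixture of linear classifiers describes labeled data from a population whose subgroups follow different linear rules. Its parameters are unit vectors $v_1,\dots,v_k\in\mathbb R^n$ and positive weights $w_1,\dots,w_k$ with sum $1$. A sample is a pair $(x,\operatorname{sgn}\langle v_j,x\rangle)$, where $x\sim\mathcal N(0,I_n)$ and the hidden index $j$ is drawn independently with probability $w_j$. The mixture is *$\Delta$-separated* if $\|v_i\pm v_j\|\ge\Delta$ for both signs and all $i\ne j$. Estimates $(\hat w_j,\hat v_j)$ are *$\varepsilon$-accurate* if, after relabeling,
$$\max_j\|\hat v_j-v_j\|+\max_j|\hat w_j-w_j|\le\varepsilon .$$

Chen, De and Vijayaraghavan (2022) proved that separated mixtures are identifiable. Their Theorem 2 finds $\varepsilon$-accurate estimates with time and sample complexity $\varepsilon^{-2}\operatorname{poly}(n^k,k^k,\Delta^{-k},1/w_{\min})$, where $w_{\min}$ is a lower bound on the weights. Statistical query lower bounds account for the factor $n^{O(k)}$ (Diakonikolas, Kane and Sun, 2023). They do not account for the factor $\Delta^{-O(k)}$, which enters as the condition number of a matrix of tensor powers.

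We show that this factor is a computational feature of the problem, and we find its exact exponent. The answer depends on the arithmetic of the mixing weights.

### 1.1. Our Results

Throughout, $k\ge2$ is fixed and multiplicative constants may depend on $k$.

**Definition 1** *A walk is a sequence $c_1,\dots,c_m$ of nonzero reals, $m\geq 1$, with positions $S_l=c_1+\dots+c_l$. It is closed if $S_m=0$. Its alternation is the largest length of a subsequence of $S_1,\dots,S_{m-1}$ whose terms are nonzero and alternate in sign.*

*A walk for $w$ has steps $c_l=\pm w_{j_l}$ with distinct indices $j_l$. Let $\kappa(w)$ be the largest alternation of a closed walk for $w$. Let $\kappa_\gamma(w)$ be the largest alternation of a walk for $w$ with $|S_m|<\gamma$. Each is $0$ if no such walk exists.*

Always $\kappa(w)\le\kappa_\gamma(w)\le k-1$. There are finitely many walks for $w$, so $\kappa_\gamma(w)=\kappa(w)$ for all small enough $\gamma>0$.

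Our main result is the following lower bound. It assumes the polynomial hardness of continuous learning with errors (CLWE, Assumption 5). This follows from the quantum hardness of approximating worst-case lattice problems within every polynomial factor.

**Theorem 2** *Suppose Assumption 5 holds. Fix a weight vector $w$ with $\kappa=\kappa(w)\ge1$ and constants $\nu,\eta>0$, and let $\Delta=n^{-\nu}$. No algorithm, even one that knows $w$, has both of the following guarantees:*

1. *It runs in time $\operatorname{poly}(n)$ and uses at most $\Delta^{-2\kappa+\eta}$ samples.*
2. *For all large $n$ and every $\Delta$-separated mixture in $\mathbb R^n$ with weights $w$, it returns $\frac1{10}$-accurate estimates with probability at least $2/3$.*

The second result attains this exponent in both time and samples.

**Theorem 3** *There is an algorithm that takes $\varepsilon,\delta,\Delta\in(0,1)$, parameters $\gamma,\kappa$ with $0<\gamma\le\min_jw_j$ and $\kappa_\gamma(w)\le\kappa\le k-1$, and samples from a $\Delta$-separated mixture, and has the following guarantees:*

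1. *Its time and sample complexity are*
$$n^{O(k)}\,\gamma^{-3}\left(\Delta^{-2\kappa}+\Delta^{-1}\varepsilon^{-2}\right)\operatorname{polylog}\frac{2}{\varepsilon\delta\gamma\Delta}.$$
2. *It returns $\varepsilon$-accurate estimates with probability at least $1-\delta$.*

*The choice $\gamma=w_{\min}$, $\kappa=k-1$ is valid for every mixture.*

The third result shows that the term $\Delta^{-1}\varepsilon^{-2}$ is statistical, whereas the term $\Delta^{-2\kappa}$ disappears when time is unlimited.

**Theorem 4** *The following hold for $\Delta$-separated mixtures, with $\Delta\in(0,1)$ and no restriction on running time.*

1. *One can find $\varepsilon$-accurate estimates with probability $1-\delta$ from $n^{O(k)}w_{\min}^{-3}\Delta^{-1}\varepsilon^{-2}\operatorname{polylog}\frac{2}{\varepsilon\delta w_{\min}\Delta}$ samples.*
2. *If $n\ge k$, $\varepsilon\le1/(6k)$ and $w_{\min}=1/(2k)$, then $\Omega(\Delta^{-1}\varepsilon^{-2})$ samples are needed in the worst case for success probability $2/3$.*

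**The optimal exponent.** Consider the infimum of all $e$ for which $\frac1{10}$-accurate learning is possible in time $\operatorname{poly}(n)\Delta^{-e}$. Taking $\nu$ large in Theorem 2 absorbs any fixed power of $n$. Under Assumption 5, the infimum is therefore exactly $2\kappa(w)$ whenever $\kappa(w)\ge1$.

| Weights | $\kappa(w)$ | Exponent of $1/\Delta$ |
|---|---|---|
| Proportional to $(1,2,\dots,2,1)$, a worst case | $k-1$ | $2k-2$ |
| Equal | $\lfloor k/2\rfloor$ | $2\lfloor k/2\rfloor$ |
| No vanishing signed subset sum | $0$ | at most $1$ |

For the first row, use the walk with positions proportional to $1,-1,1,\dots,\pm1,0$. For the second, a walk with equal step lengths must return to $0$ before changing sides, so each excursion costs at least two steps. The steps $+,-,-,+,+,-,\dots$ attain this bound. For example, the weights $(\frac13,\frac13,\frac13)$ cost $\Delta^{-2}$ and the weights $(\frac14,\frac12,\frac14)$ cost $\Delta^{-4}$.

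In particular, Assumption 5 rules out running time $f(k)\,n^{g(k)}\Delta^{-o(k)}$ for any functions $f,g$, even for equal weights. We do not determine the best exponent of $n$, or the growth of the constants with $k$.

### 1.2. Overview of techniques

**(i) Hiding a thin wedge.** Given a closed walk of alternation $\kappa$, we place its steps on a line so that their moments of order below $\kappa$ vanish. This gives a cluster of nearly parallel or nearly opposite classifiers. Its label is a fair coin outside a wedge of width about $\Delta$.

A CLWE sample reveals a noisy linear form of its input modulo $1$. Computing labels from this residue produces the desired wedge together with many unwanted periodic copies. We remove the copies by resampling the length of the input. The period then becomes a smooth random variable that the learner cannot see. The central wedge is unchanged, while the vanishing moments reduce the other copies to a bias of about $\Delta^\kappa$. Such a bias cannot be detected with much fewer than $\Delta^{-2\kappa}$ samples.

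**(ii) Locating the classifiers one scale at a time.** Conversely, a count of sign changes shows that every cluster has a moment of size at least about $\Delta^\kappa$. Hence about $\Delta^{-2\kappa}$ samples locate all directions to constant accuracy.

Once a direction is known within $r\geq\Delta$, rejection sampling magnifies its neighborhood by $1/r$, at a cost of $1/r$ samples per accepted sample. Halving the error then costs about $r^{-1}(r/\Delta)^{2\kappa}$. For $\kappa\ge1$, the first scale dominates.

**Comparison to Prior work.** Sun, Ioannidis and Montanari (2014) recover the span of linearly independent classifiers. Chen, De and Vijayaraghavan (2022) recover the parameters, and we use their tensor estimator. The closest lower bound is due to Diakonikolas, Kane and Sun (2023). They prove statistical query complexity $n^{\operatorname{poly}(1/\Delta)\log k}$ for $\Delta\ge k^{-1/10}$, and describe a planar example giving $n^{\Omega(k)}$ at $\Delta=\Theta(1/k)$. Neither bound grows as $\Delta\to0$ with $k$ fixed. Theorem 2 treats that regime, and applies to all polynomial-time algorithms.

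CLWE was introduced by Bruna, Regev, Song and Tang (2021). It underlies hardness results for agnostic learning of halfspaces (Tiegel, 2023; Diakonikolas, Kane and Ren, 2023; Huang and Juba, 2026). As in those works, we compute labels from the residue. Agnostic learning permits periodic labels, whereas our labels must imitate a mixture of exactly $k$ classifiers with prescribed weights.

Several other ingredients are established ideas:

- Clusters with vanishing moments appear in super-resolution and mixture estimation (Donoho, 1992; Wu and Yang, 2020).
- The link between moments and sign changes is classical (Karlin and Studden, 1966).
- We localize in the spirit of Awasthi, Balcan and Long (2017), using the Gaussian rejection step of Diakonikolas, Kane and Stewart (2018).
- Our subspace test is a version of MUSIC (Schmidt, 1986).
- Grouping nearby directions by scale also appears in work on narrow ReLU networks (Chen, Dou, Goel, Klivans and Meka, 2023).

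## 2. Preliminaries and Notation

Labels lie in $\{\pm1\}$, and norms of tensors are Frobenius norms. As usual for these problems, we ignore the rounding of reals to polynomially many bits.

For unit vectors put $\operatorname{dist}(u,v)=\sqrt{1-\langle u,v\rangle^2}$. This equals $\|uu^T-vv^T\|_{\rm op}$, so it is a metric on lines. It satisfies
$$\operatorname{dist}(u,v)\le\min_\pm\|u\pm v\|\le\sqrt2\operatorname{dist}(u,v).$$
For $u\ne\pm v$, let $b(u,v)=(u-\langle u,v\rangle v)/\operatorname{dist}(u,v)^2$. Then
$$\langle b(u,v),u\rangle=1,\qquad\langle b(u,v),v\rangle=0,\qquad\|b(u,v)\|=1/\operatorname{dist}(u,v).$$

A *CLWE sample* with secret $s\in\mathbb R^d$ and noise $\beta$ is a pair $(g,z)$ with $g\sim\mathcal N(0,I_d)$ and $z=\langle s,g\rangle+e\bmod1$. Here $e\sim\mathcal N(0,\beta^2)$ is independent of $g$, and residues are taken in $[-\frac12,\frac12)$. In a *null sample*, $z$ is uniform and independent of $g$.

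**Assumption 5** *Let $s$ be uniform on the sphere of radius $\sqrt d$. For every constant $b>0$, no polynomial-time algorithm distinguishes CLWE samples with secret $s$ and noise $d^{-b}$ from null samples with advantage $1/2$ for all large $d$.*

Bruna et al. (2021) prove that this holds unless GapSVP and SIVP can be approximated within some polynomial factor in quantum polynomial time. Their theorem requires frequency at least $2\sqrt d$ and a polynomial ratio of frequency to noise. In their normalization our frequency is $\sqrt{2\pi d}$. Gupte, Vafa and Vaikuntanathan (2022) also give a classical reduction from LWE to CLWE.

**Theorem 6 (Chen, De and Vijayaraghavan, 2022, Theorem 4 with $\ell=k-1$)** *For any mixture of $k$ linear classifiers, the tensor*
$$T=\sum_{j=1}^kw_jv_j^{\otimes(2k-1)}$$
*can be estimated within error $\xi\in(0,1)$, with probability $1-\delta$, in time and sample complexity $n^{O(k)}\xi^{-2}\log^2(2/\delta)$.*

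The next observation connects walks to moments.

**Observation 7** *Let $c_1,\dots,c_m$ be a walk with $m\ge2$, and let $a_1\le\dots\le a_m$. Let $G$ be the step function equal to $S_l$ on $(a_l,a_{l+1})$.*

1. *If $Q$ is a polynomial and $P(y)=\int_y^{a_m}Q$, then $\sum_lc_lP(a_l)=\int_{a_1}^{a_m}QG$.*
2. *If the walk has alternation $\kappa$, there is a monic $Q$ of degree $\kappa-1$, with all roots among the $a_l$, such that $QG$ does not change sign.*

**Proof** For the first part, exchange the sum and the integral. For the second, split $S_1,\dots,S_{m-1}$ into $\kappa$ consecutive runs that are alternately nonnegative and nonpositive, starting with the sign of $S_1$. Put a root at the node between each pair of consecutive runs. ■

## 3. Hiding a cluster of classifiers

In this section we prove Theorem 2. We first construct the cluster. Since the weights are prescribed, only the positions are free.

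**Lemma 8** *If $c_1,\dots,c_m$ is a closed walk of alternation $\kappa\ge1$, there are distinct $a_1,\dots,a_m\in[0,1]$ such that*
$$\sum_jc_ja_j^p=0\qquad(0\le p<\kappa).\tag{1}$$

**Proof** The equation for $p=0$ holds because the walk is closed, so assume $\kappa\ge2$.

*The case $m=\kappa+1$.* We may assume $S_1>0$. Such walks are parametrized by the open convex set
$$\Omega=\{(S_1,\dots,S_\kappa):(-1)^{l-1}S_l>0\text{ for all }l\}.$$
Let $\Omega'\subseteq\Omega$ consist of the points for which (1) has a solution $0=a_1<\dots<a_{\kappa+1}=1$. We show that $\Omega'$ is nonempty, open and closed in $\Omega$, and hence equals $\Omega$.

It is nonempty: take equally spaced nodes and $c_l=(-1)^{l-1}\binom\kappa{l-1}$, so that $S_l=(-1)^{l-1}\binom{\kappa-1}{l-1}$.

It is open by the implicit function theorem. The Jacobian of the equations $p=1,\dots,\kappa-1$ with respect to $a_2,\dots,a_\kappa$ is $(p\,c_la_l^{p-1})_{p,l}$. This is a Vandermonde matrix with nonzero row and column scalings.

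For closedness, take a sequence in $\Omega'$ converging in $\Omega$, and pass to a subsequence along which the nodes converge. The limit satisfies (1). By Observation 7(1), its step function $G$ is orthogonal to all polynomials of degree at most $\kappa-2$. Also $G\ne0$ almost everywhere on $[0,1]$. If two limiting nodes coincided, $G$ would have at most $\kappa-1$ pieces. A polynomial of degree at most $\kappa-2$ would then have the sign of $G$ almost everywhere, which is a contradiction.

*The general case.* Cut the walk after each of $\kappa$ alternating positions. This gives $\kappa+1$ nonempty blocks whose sums form a walk of the first kind. Let $y_1<\dots<y_{\kappa+1}$ be nodes for that walk, and put $a_j=y_l+jt$ for $j$ in block $l$.

Equations (1) hold at $t=0$, and their Jacobian in $y_2,\dots,y_\kappa$ is invertible as above. For small $t>0$ we can therefore adjust the $y_l$ to preserve (1), and the $a_j$ are then distinct. An affine map takes them into $[0,1]$ and preserves (1). ■

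Fix such a walk and such nodes, with the steps rescaled so that $\sum_j|c_j|=1$. For $s\in\mathbb R^d$ and $h>0$, let $\mathcal M(s,h)$ be the mixture in $\mathbb R^{d+1}$ with weights $|c_j|$ and directions
$$v_j=\operatorname{sgn}(c_j)\,\frac{(s,-ha_j)}{\|(s,-ha_j)\|}.\tag{2}$$
Algorithm 1 imitates this mixture without knowing $s$.

> **Algorithm 1: SIMULATE-SAMPLE**
>
> **Input:** a CLWE sample $(g,z)$ and a width $h$.
>
> 1. Put $\rho=\|g\|$ and $\theta=g/\rho$.
> 2. Independently draw $R\sim\chi_d$, $x_0\sim\mathcal N(0,1)$, and an index $j$ with probability $|c_j|$.
> 3. **Return** the point $(R\theta,x_0)$ with label $\operatorname{sgn}(c_j)\operatorname{sgn}(Rz/\rho-ha_jx_0)$.

**Lemma 9** *There is a constant $C=C(\kappa)>0$ such that the following holds for large $d$. Suppose $\frac1{100}\le\|s\|\le d$ and $h\le1/(4d)$. Then $N$ independent outputs of Algorithm 1 and $N$ samples from $\mathcal M(s,h)$ have total variation distance at most*
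$$d^C\left(N\beta+\sqrt N\,(h^\kappa+2^{-d/4})\right).$$

**Proof** The point $(R\theta,x_0)$ is standard Gaussian and independent of $\rho$. Put
$$t=\langle s,\theta\rangle,\qquad\xi=hx_0/R,\qquad F(y)=\sum_jc_j\operatorname{sgn}(y-a_j\xi).$$
Given the point, the label of $\mathcal M(s,h)$ has mean $F(t)$. The simulated label has mean $\mathbb E_{\rho,e}F(z/\rho)$. We have $|F|\le1$, and $F(y)=0$ for $|y|>|\xi|$ because the walk is closed.

*Step 1: removing the noise.* Let $z_0=\rho t\bmod1$. Replacing $z$ by $z_0$ changes the label only if $\rho t$ is within $|e|$ of $\{\frac12,\rho a_j\xi\}+\mathbb Z$.

Condition on everything except $\theta$. The variable $\rho t$ lies in an interval of length $2\rho\|s\|$ and has density at most $\sqrt d/(\rho\|s\|)$. So the label changes with probability at most
$$4|e|\sqrt d\left(2+\frac1{\rho\|s\|}\right).$$
This has expectation $O(\beta\sqrt d)$. At a total cost of $O(N\beta\sqrt d)$, we may use $z_0$ in every sample.

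*Step 2: averaging over the period.* Fix $(\theta,R,x_0)$ with $|x_0|\le R$, so that $|\xi|\le h$. The excluded event has probability at most $2\,\mathbb Ee^{-R^2/2}=2^{1-d/2}$. Also $\Pr[\rho>d]\le e^{-d}$ for large $d$.

When $\rho\le d$, we have $\rho|\xi|\le\frac14$ and $\rho|t|\le d^2$. Hence
$$F(z_0/\rho)=\sum_{i\in\mathbb Z,\ |i|\le2d^2}F(t-i/\rho),\tag{3}$$
since only the integer nearest to $\rho t$ can contribute. The term $i=0$ is $F(t)$.

Let $\Phi$ be the distribution function of $1/\rho$. For $i\ne0$,
$$\mathbb E_\rho F(t-i/\rho)=2\operatorname{sgn}(i)\sum_jc_j\,\Phi\!\left(\frac{t-a_j\xi}i\right).$$
Expand $\Phi$ about $t/i$. By (1), the Taylor terms of order below $\kappa$ cancel. The expectation is thus at most $2h^\kappa\|\Phi^{(\kappa)}\|_\infty$ in absolute value. Claim 13 in the appendix gives $\|\Phi^{(\kappa)}\|_\infty\le d^{O(\kappa)}$.

Both sides of (3) are $O(d^2)$ for every $\rho$. It follows that
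$$|\mathbb E_\rho F(z_0/\rho)-F(t)|\le d^{O(\kappa)}(h^\kappa+e^{-d}).\tag{4}$$

*Step 3: comparing the labels.* We use the squared Hellinger distance $\mathsf H^2(p,q)=1-\int\sqrt{pq}$. It is subadditive over products and satisfies $\mathsf H^2\le d_{\rm TV}\le\sqrt2\,\mathsf H$.

If $|t|>h$, the target label is a fair coin. A sign with mean $\mu$ has squared Hellinger distance at most $\mu^2$ from a fair coin. So the square of (4) bounds $\mathsf H^2$ between the two labels.

If $|t|\le h$, then $z_0=\rho t$ whenever $\rho\le d$. The two labels then have total variation distance at most $e^{-d}$.

Averaging over the point gives $\mathsf H^2\le d^{O(\kappa)}(h^{2\kappa}+2^{-d/2})$ for one sample. Subadditivity and Step 1 finish the proof. ■

A constant-accuracy estimate of the direction of $s$ does not directly solve CLWE. We therefore call the learner repeatedly, shortening the secret each time.

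**Proof of Theorem 2.** Suppose the learner exists. We may assume that $\eta<1$, and that the learner halts within its budget on every input.

*The instances.* Take a closed walk for $w$ of alternation $\kappa$, with $m$ steps of total length $W\le1$. Apply Lemma 8, and let $C$ be the constant in Lemma 9. Choose an integer $B\ge2$ with $\nu B\eta/2\ge C+2\kappa+1$, and set
$$n=d^B,\qquad\Delta=d^{-\nu B},\qquad h=d^2\Delta,\qquad\beta=d^{-(C+2\kappa\nu B+1)}.$$
Then $\nu B\ge6$, so $h\le d^{-4}$.

Pad the inputs of $\mathcal M(s,h)$ to $\mathbb R^n$ with independent Gaussian coordinates, and give this cluster total weight $W$. Assign each of the $k-m$ unused weights to a different new coordinate vector. The resulting mixture has weights $w$. Its samples are obtained from those of $\mathcal M(s,h)$ by a randomized map that does not depend on $s$.

Let $\frac1{100}\le\|s\|\le d$. For large $d$, any two of the directions (2) satisfy
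$$\operatorname{dist}(v_i,v_j)\ge\frac{h|a_i-a_j|\,\|s\|}{\|s\|^2+h^2}\ge\frac{h|a_i-a_j|}{2d}\ge\Delta.$$
So the padded mixture is $\Delta$-separated. For $N\le\Delta^{-2\kappa+\eta}$ we have $\sqrt N h^\kappa\le d^{2\kappa}\Delta^{\eta/2}$, and the bound in Lemma 9 is $o(1)$.

Run the learner on simulated samples, and keep the first $d$ coordinates of its vectors $\hat v_1,\dots,\hat v_k$. With probability at least $1/2$, one of the vectors $\pm\hat v_j$ is within $1/4$ of $s/\|s\|$.

*Shortening the secret.* For any known $u$, the pair $(g,z-\langle u,g\rangle\bmod1)$ is a CLWE sample with secret $s-u$. Put $r_i=d(3/4)^i$ and $L_0=\{0\}$. While $r_i>1/50$, run the procedure above on fresh samples shifted by each $u\in L_i$. Let $L_{i+1}$ consist of all $u\in L_i$ and all resulting vectors $u\pm\frac{r_i}2\hat v_j$.

Suppose some $u\in L_i$ has $\|s-u\|\le r_i$, as is true for $i=0$. If $\|s-u\|\le r_{i+1}$, the same $u$ serves for $L_{i+1}$. Otherwise $\|s-u\|>\frac34r_i>\frac1{100}$. Then, with probability at least $1/2$, some new vector has distance from $s$ at most
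$$\left(\|s-u\|-\frac{r_i}2\right)+\frac{r_i}8\le r_{i+1}.$$

There are $O(\log d)$ rounds. The final list has size $(2k+1)^{O(\log d)}=\operatorname{poly}(d)$. It contains a point within $1/50$ of $s$ with probability at least $2^{-O(\log d)}$. Taking the union of polynomially many independent lists raises this probability to $1-o(1)$.

*The distinguisher.* For each listed $u$, average $\cos(2\pi(z-\langle u,g\rangle))$ over $d$ fresh samples. Accept if some average exceeds $1/2$.

For CLWE samples and $\|s-u\|\le1/50$, the mean is $\exp(-2\pi^2(\|s-u\|^2+\beta^2))>0.9$. For null samples, the mean is $0$ for every $u$. Hoeffding's inequality and a union bound give advantage $1-o(1)$, contradicting Assumption 5. ■

## 4. Locating the directions to constant accuracy

We now show that no configuration of directions cancels to higher order than the alternation permits. For $q\in(\mathbb R^n)^{\otimes(k-1)}$, write
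$$T[q]=\sum_jw_j\langle q,v_j^{\otimes(k-1)}\rangle\,v_j^{\otimes k}.$$
Fix $\alpha=100^{-k}/(11k)$. Call $v_i$ *$K$-visible* if some $q$ with $\|q\|\le K$ satisfies $\|T[q]-v_i^{\otimes k}\|\le\alpha$.

**Lemma 10** *There is a constant $C_k$ with the following property. Let $0<\gamma\le\min_jw_j$, $\kappa_\gamma(w)\le\kappa$ and $0<D\le1$. If $\operatorname{dist}(v_i,v_j)\ge D$ for all $j\ne i$, then $v_i$ is $C_k\gamma^{-1}D^{-\kappa}$-visible.*

**Proof** Put $z=v_i$ and $\zeta=\alpha/(8k^2)$. One of the $k$ intervals $(\zeta^{p+1},\zeta^p]$, $0\le p<k$, contains none of the $k-1$ distances $\operatorname{dist}(z,v_j)$ with $j\ne i$. Write it as $(\zeta\rho,\rho]$, and set
$$J=\{j:\operatorname{dist}(z,v_j)\le\zeta\rho\},\qquad m=|J|,\qquad t=\frac{\alpha\rho}{2k}.$$
Both $\rho$ and $t$ are bounded below in terms of $k$. For $j\in J$, write
$$v_j=\sigma_j\frac{z+h_j}{\sqrt{1+\|h_j\|^2}},\qquad h_j\perp z,\quad\sigma_j=\pm1,\quad c_j=\sigma_jw_j.$$
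Then $h_i=0$, and $D\le\|h_j\|\le2\zeta\rho=t/(2k)$ for the other $j\in J$.

For $l\notin J$, put $b_l=b(z,v_l)$, so that $\|b_l\|\le1/\rho$. Define
$$\psi(h)=\frac{\prod_{l\notin J}(1+\langle b_l,h\rangle)}{(1+\|h\|^2)^{k-1/2}},\qquad
\mu_p=\sum_{j\in J}c_j\psi(h_j)h_j^{\otimes p},\qquad
H=\max_{0\le p<m}\frac{\|\mu_p\|}{t^p}.$$

*Step 1: $\|\mu_p\|\le Ht^p$ for every $p$.* For $p\ge m$ we have
$$\sum_{j\in J}c_j\psi(h_j)\,h_j^{\otimes(p-m)}\otimes\bigotimes_{l\in J}(h_j-h_l)=0,$$
because each summand has a zero factor. Expanding the product and using induction on $p$ gives
$$\|\mu_p\|\le\sum_{f=1}^m\binom mf\left(\frac t{2k}\right)^fHt^{p-f}\le(\sqrt e-1)Ht^p.$$

*Step 2: $H=\Omega(\gamma D^\kappa)$.* Let $V$ be the span of the $h_j$. On $V$ we have $\|h\|^2=\langle I_V,h^{\otimes2}\rangle$, with $\|I_V\|\le\sqrt k$. For a unit vector $u$ and an integer $p\ge0$, expand on $V$
$$\langle u,h\rangle^p/\psi(h)=\sum_f\langle\Psi_f,h^{\otimes f}\rangle.$$
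The coefficients of $(1+y)^{k-1/2}$ are dominated in absolute value by those of $(1-y)^{-k}$. Multiplying the series for the factors therefore gives
$$\sum_f\|\Psi_f\|t^f\le t^p(1-\sqrt k\,t^2)^{-k}(1-t/\rho)^{-k}\le4^k.$$
By Step 1,
$$\Big|\sum_{j\in J}c_j\langle u,h_j\rangle^p\Big|=\Big|\sum_f\langle\Psi_f,\mu_f\rangle\Big|\le4^kH.\tag{5}$$
If $|\sum_{j\in J}c_j|\ge\gamma$, the case $p=0$ completes this step.

Otherwise $m\ge2$, since $w_i\geq\gamma$. Choose a unit vector $u$ with $|\langle u,h_j\rangle|\ge\|h_j\|/(4k^2)$ for all $j\in J$. Such a vector exists because, with positive probability, a standard Gaussian $g$ in $V$ has $\|g\|\le2\sqrt k$ and $|\langle g,h_j\rangle|\ge\|h_j\|/(2k)$ for all $j$.

Order $J$ by the nodes $a_j=\langle u,h_j\rangle$. Replacing $u$ by $-u$ if needed, we may assume that $i$ is not last. In this order the $c_j$ form a walk for $w$ with $|S_m|<\gamma$, so its alternation is at most $\kappa$. Take $G,Q,P$ from Observation 7. Then $\deg Q\le\min(\kappa-1,m-2)$.

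Let $D'=D/(4k^2)$. Every other node is at distance at least $D'$ from $a_i=0$, and the step at $a_i$ has size at least $\gamma$. The walk starts at $0$ and $i$ is not last. Hence there is an interval $I$ of length $D'$, with endpoint $0$ and inside the domain of $G$, on which $|G|\ge\gamma/2$.

At least half of $I$ is at distance $D'/(4k)$ or more from all roots of $Q$. Since $QG$ has constant sign,
$$\Big|\sum_{j\in J}c_jP(a_j)\Big|=\int|QG|\ge\frac{\gamma D'}4\left(\frac{D'}{4k}\right)^{\deg Q}=\Omega(\gamma D^\kappa).$$
All nodes lie in $[-1,1]$, so the coefficients of $P$ are bounded in terms of $k$. By (5), the left side is $O(H)$.

*Step 3: constructing $q$.* Let $p<m$ attain the maximum defining $H$, and put
$$E=\frac{\mu_p}{\|\mu_p\|^2},\qquad q=\Big(\bigotimes_{l\notin J}b_l\Big)\otimes z^{\otimes(m-1-p)}\otimes E.$$
This tensor has order $k-1$ and norm at most $\rho^{-k}t^{-k}/H=O(\gamma^{-1}D^{-\kappa})$. It annihilates the components outside $J$. Since $E\in(z^\perp)^{\otimes p}$,
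$$T[q]=\sum_{j\in J}c_j\psi(h_j)\langle E,h_j^{\otimes p}\rangle(z+h_j)^{\otimes k}.$$

Expand the last power and sum over $j$. The term with no factor $h_j$ is $z^{\otimes k}$. Each term with $f\ge1$ such factors has norm at most $\|E\|\,\|\mu_{p+f}\|\le t^f$. The total error is at most $(1+t)^k-1\le\alpha$. ■

The next lemma finds all visible directions without returning any spurious one. Excluding spurious directions will keep the candidate list short at every scale.

**Lemma 11** *Given $K$ and a tensor $\hat T$ with $\|\hat T-T\|\le\alpha^2/K$, one can compute in time $n^{O(k)}$ a set $Z$ of $O(1)$ unit vectors such that:*

1. *Every $z\in Z$ has $\operatorname{dist}(z,v_j)\le1/100$ for some $j$.*
2. *Every $K$-visible $v_i$ has $\operatorname{dist}(z,v_i)\le1/100$ for some $z\in Z$.*

**Proof** For $p\in\{1,k\}$, flatten $T$ and $\hat T$ into matrices $M_p$ and $\hat M_p$ with $n^p$ rows. Let $W_p$ be spanned by the left singular vectors of $\hat M_p$ whose singular values exceed $\alpha/K$. Since $M_p$ has rank at most $k$, we have $\dim W_p\le k$.

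Take an $\alpha$-net, of constant size, of the unit sphere of $W_1$. Let $Z$ consist of its points $z$ for which $z^{\otimes k}$ is within $10k\alpha$ of $W_k$.

*Proof of part (1).* The projection of $z^{\otimes k}$ onto $W_k$ equals $\hat M_kq$ for some $q$ with $\|q\|\le K/\alpha$. It is therefore within $\alpha$ of $M_kq$. So $z^{\otimes k}$ is within $11k\alpha=100^{-k}$ of the span of the $v_j^{\otimes k}$.

If $z\ne\pm v_j$ for all $j$, then $\bigotimes_jb(z,v_j)$ is orthogonal to this span and has inner product $1$ with $z^{\otimes k}$. Cauchy–Schwarz gives $\prod_j\operatorname{dist}(z,v_j)\le100^{-k}$.

*Proof of part (2).* Whenever $\|q'\|\le K$, the vector $M_pq'$ is within $\alpha^2+\alpha\le2\alpha$ of $W_p$. Let $q$ witness the visibility of $v_i$. Taking $q'=q$ shows that $v_i^{\otimes k}$ is within $3\alpha$ of $W_k$. Taking $q'=v_i^{\otimes(k-1)}\otimes q$ shows that $v_i$ is within $3\alpha$ of $W_1$.

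Some net point $z$ therefore has $\|z-v_i\|\le7\alpha\le1/100$. Its $k$th tensor power is within $7k\alpha+3\alpha\le10k\alpha$ of $W_k$, so $z\in Z$. ■

## 5. Estimating the parameters by localization

In this section we prove Theorems 3 and 4. For a unit vector $u$ and $0<r\le1$, put
$$A=I-(1-r)uu^T,\qquad\tilde v=Av/\|Av\|.$$
The *$(u,r)$-localized mixture* has weights $w_j$ and directions $\tilde v_j$.

**Claim 12** *A sample from the localized mixture can be generated from $1/r$ original samples in expectation. Moreover, if $v,v'$ are unit vectors with $\operatorname{dist}(v,u)\le2r$, then:*

1. *If $\operatorname{dist}(v,v')\ge\Delta/2$, then $\operatorname{dist}(\tilde v,\tilde v')\ge\min(1,\Delta/r)/21$.*
2. *If $\operatorname{dist}(\tilde v,\tilde v')\le1/100$, then $\operatorname{dist}(v,v')\le r/10$.*

**Proof** Accept $(x,y)$ with probability $\exp(-(r^{-2}-1)\langle u,x\rangle^2/2)$. The overall acceptance probability is $r$, and an accepted $x$ has law $\mathcal N(0,A^2)$. Acceptance is independent of the hidden index. So $(A^{-1}x,y)$ is a sample from the localized mixture.

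The singular values of $A$ are $r,1,\dots,1$, so $A$ multiplies two-dimensional areas by at least $r$. Also $\|Av\|\le r+\operatorname{dist}(v,u)\le3r$, and similarly $\|Av'\|\le3r+\operatorname{dist}(v,v')$. Therefore
$$\operatorname{dist}(\tilde v,\tilde v')\ge\frac{r\operatorname{dist}(v,v')}{\|Av\|\,\|Av'\|}\ge\frac{\operatorname{dist}(v,v')}{9r+3\operatorname{dist}(v,v')}.$$
Both parts follow. ■

> **Algorithm 2: LOCALIZE-AND-ESTIMATE**
>
> **Input:** $\varepsilon,\delta,\Delta,\gamma,\kappa$ and the sample oracle.
>
> 1. Put $\varepsilon'=\min(\varepsilon,\gamma)/4$ and $r_*=\varepsilon'\Delta/(7k\cdot21^{k-1})$. Start with $r=1$ and a list $L$ containing one arbitrary unit vector.
> 2. While $r>r_*$:
>    - Put $D=\min(1,\Delta/r)/21$ and $K=C_k\gamma^{-1}D^{-\kappa}$.
>    - For each $u\in L$, estimate the tensor of the $(u,r)$-localized mixture within $\alpha^2/K$, and compute $Z$ by Lemma 11. For each $z\in Z$, keep $u'=A^{-1}z/\|A^{-1}z\|$ if $\operatorname{dist}(u',u)\le2r$.
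>    - Replace $L$ by a maximal subset of all kept vectors with pairwise $\operatorname{dist}$ greater than $r/5$. Halve $r$.
> 3. Write $L=\{u_1,\dots,u_k\}$. For each $i$, estimate the tensor of the $(u_i,\Delta)$-localized mixture within $r_*/\Delta$, and call the estimate $\hat T_i$. With tildes referring to this localization, compute
> $$\hat c_i=\Big\langle\hat T_i,\ \tilde u_i^{\otimes k}\otimes\bigotimes_{j\ne i}b(\tilde u_i,\tilde u_j)\Big\rangle.$$
> 4. **Return** $\hat w_i=|\hat c_i|$ and $\hat v_i=\operatorname{sgn}(\hat c_i)u_i$.

**Proof of Theorem 3.** The algorithm makes $O(\log(1/r_*))$ calls to Theorem 6. By a Chernoff bound, $O((N'+\log(1/\delta'))/r)$ original samples supply $N'$ localized samples with probability $1-\delta'$. Divide the failure probability $\delta$ among all these steps, and assume that they all succeed. The algorithm aborts if it exceeds its budget.

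*Directions.* We show by induction that $|L|\le k$ and that every $v_i$ has $\operatorname{dist}(v_i,u)\le r$ for some $u\in L$. This is trivial for $r=1$.

In any round, every kept vector is within $r/10$ of some $v_j$, by Lemma 11(1) and Claim 12(2). The new list therefore has at most $k$ elements.

Now suppose $\operatorname{dist}(v_i,u)\le r$ with $u\in L$. Localization preserves the weights, so Claim 12(1) and Lemma 10 show that $\tilde v_i$ is $K$-visible. By Lemma 11(2) and Claim 12(2), some $u'$ is within $r/10$ of $v_i$, and this $u'$ is kept. By maximality, the new list contains a vector within $r/10+r/5<r/2$ of $v_i$. This completes the induction.

The $v_i$ have pairwise $\operatorname{dist}$ at least $\Delta/\sqrt2$, and $r_*<\Delta/20$. So the final list has exactly $k$ elements. After relabeling, there are signs $\sigma_j$ with
$$\|\sigma_jv_j-u_j\|\le\sqrt2\,r_*,\qquad\operatorname{dist}(u_i,u_j)\ge\Delta/2\quad(i\ne j).$$

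*Weights and signs.* In the $(u_i,\Delta)$-localization, $A$ has singular values in $[\Delta,1]$. Hence $\|\sigma_j\tilde v_j-\tilde u_j\|\le3r_*/\Delta$ for every $j$. The tensor has odd order, so
$$\Big\|\hat T_i-\sum_j\sigma_jw_j\tilde u_j^{\otimes(2k-1)}\Big\|\le7k\,r_*/\Delta.$$
The tensor paired with $\hat T_i$ in Step 3 extracts the $i$th coefficient of this sum. By Claim 12(1), its norm is at most $21^{k-1}$. Thus $|\hat c_i-\sigma_iw_i|\le\varepsilon'<w_i$. The signs are correct, and the output error is at most $\varepsilon'+\sqrt2r_*\le\varepsilon$.

*Complexity.* Apart from $n^{O(k)}$ and logarithmic factors, the round at scale $r$ costs
$$\gamma^{-2}r^{-1}\max(1,r/\Delta)^{2\kappa}$$
in time and samples. For $\Delta\le r\le1$, this is at most $\gamma^{-2}(\Delta^{-2\kappa}+\Delta^{-1})$. For $r_*<r<\Delta$, it is at most $\gamma^{-2}/r_*=O(\gamma^{-3}\varepsilon^{-1}\Delta^{-1})$. Step 3 costs $O(\Delta^{-1}(\varepsilon')^{-2})$. Summing gives the stated bound. ■

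**Proof of Theorem 4.** *Proof of part (1).* Run Algorithm 2 with $\gamma=w_{\min}$ and $\kappa=k-1$, but start at $r=\Delta$. Take for $L$ a $\Delta$-net of the unit sphere, of size at most $(3/\Delta)^n$.

In the first round, use the same batch of samples for every $u\in L$. A union bound over $L$ costs a factor $O(n^2\log^2(3/\Delta))$ in Theorem 6. The preceding induction did not use the size of the incoming list, so at most $k$ vectors remain after this round. The rest of the proof is unchanged. Only scales $r\le\Delta$ occur, so the term $\Delta^{-2\kappa}$ disappears.

*Proof of part (2).* Take $\|v_1-v_2\|=\Delta$, and let the other directions be orthonormal and orthogonal to both. Compare equal weights with the weights
$$\left(\tfrac1k+3\varepsilon,\ \tfrac1k-3\varepsilon,\ \tfrac1k,\dots,\tfrac1k\right).$$
No output is $\varepsilon$-accurate for both mixtures.

The label distributions differ only where the first two classifiers disagree, a region of Gaussian measure at most $\Delta/2$. In that region, each label has probability at least $1/k$ under the first mixture, and its probability changes by $3\varepsilon$. The Kullback–Leibler divergence per sample is at most the $\chi^2$-divergence, which is at most $9k\varepsilon^2\Delta$. Pinsker's inequality gives the bound. ■

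## Appendix A. Auxiliary claim

**Claim 13** *Let $\rho\sim\chi_d$, and let $\Phi$ be the distribution function of $1/\rho$. Then $\Phi$ is smooth on $\mathbb R$. For fixed $\kappa\ge1$ and large $d$, we have $\|\Phi^{(\kappa)}\|_\infty\le d^{O(\kappa)}$.*

**Proof** The density $\phi=\Phi'$ vanishes for $y\le0$ and is proportional to $y^{-d-1}e^{-1/(2y^2)}$ for $y>0$. It is therefore smooth. For $y>0$,
$$\phi'(y)=\big(y^{-3}-(d+1)y^{-1}\big)\phi(y).$$
By induction, $\phi^{(\kappa-1)}(y)$ is a linear combination of the functions $y^{-p}\phi(y)$ with $0\le p\le3(\kappa-1)$, and the coefficients are $O(d^{\kappa-1})$.

Let $f_d$ be the density of $\chi_d$, and put $r=1/y$. Then
$$y^{-p}\phi(y)=r^{p+2}f_d(r)=\mathbb E[\rho^{p+2}]\,f_{d+p+2}(r).$$
Every $\chi$ density with an integer number of degrees of freedom is at most $1$, and $\mathbb E\rho^{p+2}=O(d^{(p+2)/2})$. The claim follows. ■
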